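# A sharp oracle inequality in nearly linear time for change-points in the mean of stationary graph signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a stream of $T$ signals on a graph with $p$ nodes, whose mean changes abruptly on a few graph frequencies at a time. For this problem, de la Concha, Vayatis and Kalogeratos proved an $\ell_1$ oracle inequality with an unspecified leading constant. We give an estimator that satisfies an oracle inequality with leading constant one and needs $O(Tp\log^2(2Tp))$ operations after the Graph Fourier Transform. For a candidate mean with $d$ jumps, the $l$-th of which moves $s_l$ of the first $k_l$ frequencies, the remainder is of order
$$\frac1T\Big(d\log\frac{eT}{d}+\sum_{l=1}^d s_l\log\frac{ek_l}{s_l}\Big).$$
We prove that this is the minimax rate for every such profile with $d\ge2$. No condition is placed on the spacing or size of the jumps. The noise may be sub-Gaussian and dependent, and its power spectral density is needed only up to a constant factor.

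## 1 Introduction

To segment a signal is to cut it into stretches over which its behavior does not vary. When the feature of interest is the mean, this amounts to fitting a piecewise constant function with unknown change-points. For one series of length $T$ with $d$ jumps, penalized least squares has squared error of order $d\log(eT/d)$, which in general cannot be improved (Lebarbier, 2005; Gao et al., 2020).

Our object is a *stream of graph signals* (SGS): at each time, one value is observed at each of the $p$ nodes of a known graph. If the noise is stationary over the graph, the Graph Fourier Transform (GFT) decorrelates it. De la Concha et al. (2021) used this fact to build a Lasso-based detector in the spectral domain, and their main theorem is an oracle inequality for it. That bound has three limitations. The approximation error is multiplied by an unspecified constant. The remainder does not vanish as $T$ grows. Finally, every segment pays for all the frequencies in its mean, including those that did not change.

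The obstacle to paying only for what changes is computational. General model selection (Birgé and Massart, 2001) and exponential weighting (Leung and Barron, 2006) apply, but they range over exponentially many patterns of jumps. Penalties that charge both change-points and affected coordinates appear in Pickering (2016) and Tickle et al. (2021); the latter use binary segmentation and analyze the test for one change. Much of the theory of sparse changes concerns testing and localization (Wang and Samworth, 2018; Liu et al., 2021; Pilliat et al., 2023).

For estimating the mean efficiently, the closest results we know are the following. Fan and Guan (2018) obtain leading constant $1+\eta$ in polynomial time. Applied to our $p$ series, their bounds cost at best $\log(eTp/\sum_ls_l)$ per changed coordinate, so they gain nothing from simultaneous changes. Acharya et al. (2016) segment in nearly linear time, with extra logarithmic factors and without sparsity. Most recently, Maeng et al. (2026, Theorems 1 and 2) adapt to the sparsity of the jumps. For an exactly piecewise constant mean and $p$ polynomial in $T$, their squared error bound, apart from the cost of the initial mean, has order
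$$d\,\log T\,\max_l\min\{s_l\log T,\ p+\log T\}.\tag{1}$$

Our contribution is one estimator with leading constant one, a minimax remainder for every profile of jumps, and nearly linear running time. The remainder improves (1) by at least a factor of order $\log T$, and it does not involve $p$ when the changes lie at low frequencies. Ordinary dynamic programming gives the right rate in some regimes, for instance when all jumps are dense. To our knowledge, no polynomial-time estimator was known to attain it for all profiles, even with a larger leading constant and $k_l=p$.

The method alternates between pruning the current fit and thresholding the Haar coefficients of the residual. This design is inspired by the head and tail approximations of Hegde et al. (2015) and the multiresolution conditions of Davies and Kovac (2001). Other borrowed ideas are credited where they are used.

Sec. 2 fixes notation and defines the penalty. Sec. 3 states the model and the algorithms, and Sec. 4 gives the guarantees. Sec. 5 compares rates in three scenarios. The proofs are in Appendix A.

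## 2 Basic concepts and notations

We write $[n]=\{1,\dots,n\}$. The $t$-th row and $i$-th column of a matrix $x$ are $x_t$ and $x^{(i)}$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $0\le s\le n$, let $\psi_n(s)=s\log(en/s)$, with $\psi_n(0)=0$. This function is concave and nondecreasing. It satisfies $s\le\psi_n(s)$ and $\binom ns\le e^{\psi_n(s)}$. Since $1+\log x\le x$,
$$\psi_n(s)\le bs+ne^{-b}\qquad\text{for all }b\in\mathbb R.\tag{2}$$

**Definition 1.** Let $S=U\Theta U^\top$ be a symmetric shift operator of the graph, with $U$ orthogonal. The **GFT** of $y\in\mathbb R^p$ is $U^\top y$. A centered signal is **stationary** if its covariance is $U\operatorname{diag}(P)U^\top$, and $P$ is then its **power spectral density** (PSD) (Marques et al., 2017; Perraudin and Vandergheynst, 2017).

The frequencies are numbered in any order fixed in advance, for example by increasing Laplacian eigenvalue. We group them into **bands** $\Lambda_g=[2^g,2^{g+1})\cap[p]$, for $0\le g\le\log_2p$.

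**Definition 2.** A **pattern** is a set $B\subset[T]\times[p]$. Let $d(B)$ be its number of nonempty rows and $s_{t,g}(B)=|B\cap(\{t\}\times\Lambda_g)|$. Its **complexity** is
$$\Phi(B)=\psi_T(d(B))+\sum_g\Phi_g(B),\qquad \Phi_g(B)=\sum_t\psi_{2^g}(s_{t,g}(B)).$$

**Definition 3.** For $\mu\in\mathbb R^{T\times p}$, set $\mu_0=0$. The **jumps** of $\mu$ form the pattern $J(\mu)=\{(t,i):\mu_{t,i}\ne\mu_{t-1,i}\}$, whose nonempty rows are the **jump times**. The **penalty** is $\operatorname{pen}(\mu)=\Phi(J(\mu))$.

A nonzero initial mean thus counts as a jump at time 1. We use two properties throughout.

**Property 1.** The functions $\Phi$ and $\Phi_g$ are monotone and submodular, and vanish at $\emptyset$. They are therefore subadditive. They do not increase when rows are permuted, merged or deleted. Also, $|B|\le\Phi(B)\le3Tp$.

This follows from the concavity and monotonicity of $\psi_n$. In particular, $\operatorname{pen}(\mu\pm\nu)\le\operatorname{pen}(\mu)+\operatorname{pen}(\nu)$.

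**Property 2.** Suppose $\mu$ jumps only at times $t_1<\dots<t_d$, and the jump at $t_l$ involves at most $s_l$ frequencies, all in $[k_l]$, where $1\le s_l\le k_l$. Then $\operatorname{pen}(\mu)\le\psi_T(d)+2\sum_l\psi_{k_l}(s_l)$.

To see this, apply (2) with $b=\log(k_l/s_l)$ to each band with $2^g\le k_l$, and add.

**Definition 4.** Let $\ell_j=T2^{-j}$. The **cells** of depth $j\ge0$ are $Q_{j,a}=(a\ell_j,(a+1)\ell_j]\cap\mathbb Z$, for $0\le a<2^j$. A cell $Q$ with at least two points has two nonempty children, whose sizes differ by at most one. Let $\phi_Q$ be a unit vector supported on $Q$, constant on each child and with sum zero. These vectors and the constant unit vector form the orthonormal **Haar basis** of $\mathbb R^T$.

We arrange the Haar coefficients of the columns of a matrix in a $T\times p$ array. Thus $\Phi$ also applies to sets of coefficients.

## 3 Change-point detection for a stream of graph signals

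### 3.1 Problem formulation

We observe graph signals $y_1,\dots,y_T$, the rows of $Y$. All means are written in the spectral domain:
$$\tilde Y=YU=\mu^*+\xi\operatorname{diag}(P)^{1/2},\qquad P\in(0,\infty)^p.$$
The matrix $\mu^*$ is arbitrary. The only hypothesis for our oracle inequality is
$$\mathbb E\exp\langle\xi,h\rangle\le\exp(\|h\|^2/2)\qquad\text{for all }h\in\mathbb R^{T\times p}.\tag{3}$$
In the **Gaussian model**, the entries of $\xi$ are independent standard normal variables. This is the noise model of de la Concha et al. (2021). Hypothesis (3) also allows non-Gaussian noise and dependence across times and frequencies, with $P$ as a variance proxy.

We use their standardized loss, given by $\|\mu\|_P^2=\sum_i\|\mu^{(i)}\|^2/P_i$. The estimator receives a vector $\hat P$ with positive entries, which may be computed from the same data, and a number $\rho\ge1$. Define the event
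$$\Omega=\{P_i\le\hat P_i\le\rho P_i\ \text{ for all }i\}.$$
When the PSD is known, take $\hat P=P$ and $\rho=1$. We fix
$$\kappa=500,\qquad K=10^{14}\rho^2.$$
These values suit the proof and have not been optimized.

### 3.2 Penalized cost function for an SGS with sparse GFT jumps

The natural cost of fitting $\theta$ to a standardized matrix $z$ is $\|z-\theta\|^2+K\operatorname{pen}(\theta)$. It is not separable over segments, because a frequency that does not jump keeps its value across a change-point. We do not minimize it exactly, and instead combine two fast operations. Ties are always broken by a fixed rule.

***Pruning.*** Set $z_0=0$. A set of cuts $\sigma\subset[T]$ divides $\{0,\dots,T\}$ into **blocks**, which start at $0$ and at the points of $\sigma$. Let $\Pi_\sigma$ replace a column by zero on the first block and by its average on each other block. This is the orthogonal projection onto the columns whose jump times lie in $\sigma$. For an interval $I$, let
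$$v_i(I)=\min_c\sum_{t\in I}(z_{t,i}-c)^2,$$
where $c$ is forced to be $0$ if $0\in I$.

Consider a condition on intervals that holds for singletons. Its **sweep** is the cut set $\{t_1,t_2,\dots\}$, where $t_0=0$ and $t_{j+1}$ is the first $t\le T$ for which $[t_j,t]$ fails the condition.

> **Algorithm 1: $\operatorname{Prune}(z)$.** The steps are written for $K=1$. In general, apply them to $z/\sqrt K$ and multiply the output by $\sqrt K$.
>
> 1. For each band, let $n=2^g$ and $L=\lceil\log(en)\rceil$. For integers $1\le b<L$, let $\sigma_b$ be the sweep of the condition "at most $ne^{-b}$ frequencies $i\in\Lambda_g$ have $v_i(I)>1$". Put $\sigma_L=[T]$. Define the price $\pi_g(t)=\min\{b:t\in\sigma_b\}$.
> 2. For each band and each $i\in\Lambda_g$, find $\sigma$ minimizing within a factor 2
> $$W_i(\sigma)=\sum_{I\text{ block of }\sigma}v_i(I)+\sum_{t\in\sigma}\pi_g(t),$$
> using recursion (9) below. Let $\Pi_\sigma z^{(i)}$ be column $i$ of $\theta'$.
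> 3. For $\alpha=1,\dots,\lceil\log(eT)\rceil$, compute the sweep of "$\sum_{i=1}^pv_i(I)\le\alpha$". Among these cut sets, let $\bar\sigma$ minimize $\|z-\Pi_\sigma z\|^2+\psi_T(|\sigma|)$.
> 4. Return $\Pi_{\bar\sigma}\theta'$.

***Correction.*** Let $c$ be the Haar coefficients of a matrix $x$, and let $B$ maximize $\sum_Bc^2-\kappa\Phi(B)$. Define $\operatorname{Thr}(x)$ by keeping the coefficients in $B$ and setting the others to zero.

The maximizer is found by sorting. Within each row and band, keep the $s$ largest squares, with $s$ maximizing their sum minus $\kappa\psi_{2^g}(s)$. Add these gains within each row. Then keep the $d$ best rows, with $d$ maximizing their total gain minus $\kappa\psi_T(d)$. This takes $O(Tp\log(2Tp))$ operations.

> **Algorithm 2: Prune-and-correct detector.**
>
> 1. Set $X=\tilde Y\operatorname{diag}(\hat P)^{-1/2}$ and $z^0=X$.
> 2. For $m=0,1,2,\dots$:
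>    - compute $\theta^m=\operatorname{Prune}(z^m)$ and $\Gamma_m=\|z^m-\theta^m\|^2+K\operatorname{pen}(\theta^m)$;
>    - if $m\ge1$ and $\Gamma_m\ge\Gamma_{m-1}/2$, stop;
>    - otherwise set $z^{m+1}=\theta^m+\operatorname{Thr}(X-\theta^m)$.
> 3. Return $\hat\mu=z^m\operatorname{diag}(\hat P)^{1/2}$ and its jumps $J(\hat\mu)$.

***How to estimate $P$.*** Since $\hat P$ need only be correct up to a constant factor, the usual median of differences suffices, and no change-free warm-up period is required. Let $M_i$ be a median of $|\tilde Y_{2j,i}-\tilde Y_{2j-1,i}|/\sqrt2$ over $1\le j\le T/2$, and set $\hat P_i=4M_i^2$.

**Proposition 1.** *In the Gaussian model with $T\ge2$, suppose that for each $i$ at most $T/9$ times $t\ge2$ satisfy $|\mu^*_{t,i}-\mu^*_{t-1,i}|>\sqrt{P_i}$. Then, with $\rho=36$, we have $\mathbb P(\Omega^c)\le2pe^{-T/150}$.*

## 4 Model selection approach

Our main result controls both the error and the complexity of the output.

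**Theorem 1.** *Given $\tilde Y$ and $\hat P$, Algorithm 2 uses $O(Tp\log^2(2Tp))$ operations on real numbers. Under (3), for every $\mu^*\in\mathbb R^{T\times p}$ and $x>0$, with probability at least $1-e^{-x}-\mathbb P(\Omega^c)$,*
$$\frac{\|\hat\mu-\mu^*\|_P^2}{T}+\frac{\operatorname{pen}(\hat\mu)}T\le\inf_{\mu\in\mathbb R^{T\times p}}\left\{\frac{\|\mu-\mu^*\|_P^2}{T}+K\frac{\operatorname{pen}(\mu)}T\right\}+\frac{6+8x}{T}.\tag{4}$$
*If $\mathbb P(\Omega)=1$, the expectation of the left side is at most the right side with $x=0$.*

The leading constant is one in the loss defined by the true PSD, even when $\hat P$ is inconsistent.

The proof rests on two deterministic facts. Pruning minimizes the penalized cost within a constant factor (Lemma 1). A residual left by thresholding has small correlation with every matrix of small penalty, with no loss of a factor $\log T$ (Lemma 2). The stopping rule lets us apply both facts to the same iterate.

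To compare with the earlier theorem, let $\tau$ be a segmentation of $[T]$ into segments $I_1,\dots,I_{d_\tau}$. Let $F_\tau$ be the space of matrices with a constant row $\mu_{I_l}$ on each segment, and put $\|\mu\|_{[\tau]}=T^{-1}\sum_l|I_l|\,\|\mu_{I_l}\|_1$.

**Corollary 1.** *Assume (3), with $\hat P=P=(1,\dots,1)$ and $\rho=1$. Then*
$$\mathbb E\frac{\|\hat\mu-\mu^*\|^2+\operatorname{pen}(\hat\mu)}T\le\inf_{\tau,\ \mu\in F_\tau}\left\{\frac{\|\mu-\mu^*\|^2}T+3KH_\tau(\mu)+K\frac{\psi_T(d_\tau)}T\right\}+\frac6T,$$
*where*
$$H_\tau(\mu)=\frac1T\sum_{l,i}\min\Big\{\log(ei),\ \sqrt{|I_l|\log(ei)}\,|\mu_{I_l,i}|\Big\}\le\sqrt{\frac{\log(ep)}{\min_l|I_l|}}\ \|\mu\|_{[\tau]}.$$

Theorem 1 of de la Concha et al. (2021), with its free parameter $L$ set to $\log p$, bounds the normalized risk of their estimator by
$$C\left[\inf_{\tau,\ \mu\in F_\tau}\left\{\frac{\|\mu-\mu^*\|^2}T+\lambda\|\mu\|_{[\tau]}+\frac{\psi_T(d_\tau)}T\right\}+\lambda+1\right].\tag{5}$$
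The printed statement allows $\lambda$ of order $\sqrt{\log p}/T$, whereas their Lemma 1 uses order $\sqrt{\log p}$. The larger order is necessary for any estimator. Indeed, take $p=T^4$ and apply Lemma 4 below at the single time $T$, with $T^2$ groups of $T^2$ frequencies. The normalized risk is at least of order $T\log p$, while (5) is $O(\lambda T\sqrt{\log p}+1)$.

In this valid range, Corollary 1 replaces the leading constant $C$ by one and the additive term $\lambda+1$ by $6/T$. It also divides the $\ell_1$ weight of each segment by the square root of its length, and caps the cost of every coefficient.

The earlier theorem also has $\lambda\|\hat\mu\|_{[\hat\tau]}$ on its left side. To recover this term, replace $\hat\mu$ by the minimizer of $\|\hat\mu-\nu\|^2+\lambda\sum_{t,i}|\nu_{t,i}|$. This entrywise soft thresholding creates no jump, so the triangle inequality gives their full inequality up to an absolute constant.

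We next show that the remainder in (4) has the best possible order. Fix integers $2\le d\le T$ and $1\le s_l\le k_l\le p$ for $l\in[d]$. Let $\mathcal M$ be the class of means
$$\mu_t=\sum_{l=1}^d\delta_l\mathbf 1\{t\ge t_l\},\qquad 1\le t_1<\dots<t_d\le T,$$
where the times are arbitrary and $\delta_l$ has at most $s_l$ nonzero entries, all in $[k_l]$. Put
$$\mathcal R=d\log\frac{eT}d+\sum_{l=1}^ds_l\log\frac{ek_l}{s_l}.$$

**Theorem 2.** *In the Gaussian model with known PSD, there are absolute constants $c,C>0$ such that*
$$c\,\mathcal R\le\inf_{\check\mu}\sup_{\mu^*\in\mathcal M}\mathbb E\|\check\mu-\mu^*\|_P^2\le\sup_{\mu^*\in\mathcal M}\mathbb E\|\hat\mu-\mu^*\|_P^2\le C\,\mathcal R.$$
*The infimum is over all estimators. The estimator $\hat\mu$ of Algorithm 2 uses none of $d$, $(s_l)$, $(k_l)$.*

## 5 Worked scenarios

***Setup.*** The comparisons here are analytical. We use the Gaussian model, with $s_l=s$ and $k_l=k$ for all $l$, and consider two standard ways of making the problem separable.

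A *frequency-wise* estimator computes each column from that column of the data alone. Its maximal risk on $\mathcal M$ is at least of order $s\psi_T(d)$. To see this, draw one column from the first prior in the proof of Theorem 2 and copy it on frequencies $1,\dots,s$.

A *segment-wise* estimator is told the jump times and fits each segment from its own observations. Its maximal risk is at least of order $k(d-\lceil k/s\rceil)$. To see this, take $t_l=T-d+l$. The first $\lceil k/s\rceil$ jumps can build any vector of $\mathbb R^k$. Fix the later jumps, and apply Lemma 4 with $k$ singleton families to each later segment.

Let $d=\lceil\sqrt T\rceil$ and $\ell=\lceil\log T\rceil$.

*Scenario I (smooth changes):* $p=T$ and $s=k=\ell$.

*Scenario II (moderately sparse changes):* $p=k=\ell^2$ and $s=\ell$.

*Scenario III (one frequency at a time):* $p=k=\lceil T^{1/4}\rceil$ and $s=1$.

***Results.*** The table gives orders of magnitude of the squared error divided by $d$.

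| Scenario | Algorithm 2 (minimax) | Frequency-wise, at least | Segment-wise, at least | Bound (1) |
|---|---|---|---|---|
| I | $\ell$ | $\ell^2$ | $\ell$ | $\ell^3$ |
| II | $\ell\log\ell$ | $\ell^2$ | $\ell^2$ | $\ell^3$ |
| III | $\ell$ | $\ell$ | $T^{1/4}$ | $\ell^2$ |

In Scenario II, neither separable approach can reach the minimax rate.

## 6 Conclusion

The mean of a stream of graph signals can be estimated in nearly linear time, with leading constant one and a remainder that is minimax for every profile of sparse or band-limited jumps. The constant in the remainder is very large, and its practical calibration remains open. We do not claim exact recovery of the change-points. Nor do we claim optimality on smaller classes, such as the one where all jumps share a single unknown support.

## Appendix A. Proofs of Theorems 1 and 2

We first recall one classical result and prove four lemmas. For a vector $x$ indexed by a finite set, $x(B)$ denotes the sum of its entries over $B$.

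**Theorem 3** (Edmonds, 1970). *Let $f$ be monotone and submodular on the subsets of a finite set $B$, with $f(\emptyset)=0$, and let $a\in[0,\infty)^B$. Then*
$$\max\{x(B):0\le x\le a,\ x(B')\le f(B')\ \forall B'\subset B\}=\min_{B'\subset B}\{f(B')+a(B\setminus B')\}.$$

The pruning problem resembles joint replenishment with costs that are concave in the cardinality (Cheung et al., 2016). Moving a cut to its two neighbors is analogous to the two-sided rounding of Levi et al. (2008). Geometric rounding in a segmentation recursion was used by Guha et al. (2006).

**Lemma 1.** *The matrix $\theta=\operatorname{Prune}(z)$ is computed in $O(Tp\log(2Tp))$ operations. For every $\mu$,*
$$\|z-\theta\|^2+K\operatorname{pen}(\theta)\le75\big(\|z-\mu\|^2+K\operatorname{pen}(\mu)\big).$$

*Proof.* By scaling, take $K=1$. Let $\mathcal E=\|z-\mu\|^2$, let $\mathcal E_g$ be the part of this sum in band $g$, and let $\Psi_g=\Phi_g(J(\mu))$. We use three facts.

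- The function $v_i$ is monotone under inclusion.
- If $\mu^{(i)}$ has no jump in $(a,b]$, then $v_i([a,b])\le\sum_{t=a}^b(z_{t,i}-\mu_{t,i})^2$.
- Every block of a sweep satisfies its condition, and every window $[t_j,t_{j+1}]$ fails it. Each time belongs to at most two windows.

*Step 1: the prices dominate the penalty.* Fix a band, with $n=2^g$, and let $b<L$. In each window of $\sigma_b$, more than $ne^{-b}$ frequencies have $v_i>1$. For each of them, either $\mu^{(i)}$ jumps in $(t_j,t_{j+1}]$, or its squared distance to $z^{(i)}$ on the window exceeds 1. The band contains at most $\Psi_g$ jumps of $\mu$, so
$$ne^{-b}|\sigma_b|\le\Psi_g+2\mathcal E_g.\tag{6}$$
Let $s'_t=s_{t,g}(J(\theta'))$. If $\pi_g(t)<L$, apply (2) to $\psi_n(s'_t)$ with slope $2\pi_g(t)$. If $\pi_g(t)=L$, use $\psi_n(s'_t)\le Ls'_t$. With (6) and $\sum_{b\ge1}e^{-b}<1$, this gives
$$\Phi_g(J(\theta'))\le2\sum_t\pi_g(t)s'_t+\sum_{b<L}|\sigma_b|ne^{-2b}\le2\sum_t\pi_g(t)s'_t+\Psi_g+2\mathcal E_g.\tag{7}$$

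*Step 2: cheap cut sets exist.* For a jump $(t,i)$ of $\mu$ in the band, let $b(t,i)$ be the least $b$ such that the block of $\sigma_b$ containing $t$ has $v_i\le1$. The value $b=L$ qualifies, since its blocks are singletons. Cut column $i$ at the start of this block and just after its end, omitting $0$ and $T+1$. Each of these cuts has price at most $b(t,i)$.

Do this for all jumps of column $i$. A resulting block that contains one of its jump times lies inside a chosen block, so it has $v_i\le1$. On every other block, $v_i$ is at most the squared distance between $z^{(i)}$ and $\mu^{(i)}$. Therefore
$$\min_\sigma W_i(\sigma)\le\|z^{(i)}-\mu^{(i)}\|^2+3\sum_{t:(t,i)\in J(\mu)}b(t,i).$$
Fix a time $t$ at which $s\ge1$ frequencies of the band jump. By the sweep condition, at most $\min(s,ne^{-b})$ of them have $b(t,i)>b$. Hence
$$\sum_ib(t,i)\le\sum_{b\ge0}\min(s,ne^{-b})\le s\Big\lceil\log\frac ns\Big\rceil+\frac{s}{1-e^{-1}}\le3\psi_n(s).$$
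It follows that $\sum_{i\in\Lambda_g}\min W_i\le\mathcal E_g+9\Psi_g$. Algorithm 1 finds these minima within a factor 2. Combining with (7),
$$\sum_{i\in\Lambda_g}\|z^{(i)}-\theta'^{(i)}\|^2+\Phi_g(J(\theta'))\le6\mathcal E_g+37\Psi_g.\tag{8}$$

*Step 3: common jump times.* Let $d=d(J(\mu))$, and let $\sigma$ be the sweep in line 3 for $\alpha=\lceil\log(eT/\max(d,1))\rceil$. Counting windows as in Step 1 gives $\alpha|\sigma|\le\alpha d+2\mathcal E$. At most $d$ blocks contain a jump time of $\mu$, so $\|z-\Pi_\sigma z\|^2\le\mathcal E+\alpha d$. Also $\psi_T(|\sigma|)\le\alpha|\sigma|+d$, by (2) if $d\ge1$ and directly if $d=0$. Thus
$$\|z-\Pi_{\bar\sigma}z\|^2+\psi_T(|\bar\sigma|)\le3\mathcal E+5\psi_T(d).$$

Let $u\in\bar\sigma$ have neighbors $u^-<u<u^+$ in $\bar\sigma\cup\{0,T+1\}$. A column of $\theta=\Pi_{\bar\sigma}\theta'$ can jump at $u$ only if the same column of $\theta'$ jumps in $(u^-,u^+)$. So $J(\theta)$ is covered by two copies of $J(\theta')$, with rows moved to the nearest cut on the left and on the right. Property 1 gives $\Phi_g(J(\theta))\le2\Phi_g(J(\theta'))$.

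Moreover, $\theta$ has at most $|\bar\sigma|$ jump times, and $\|z-\theta\|^2\le\|z-\Pi_{\bar\sigma}z\|^2+\|z-\theta'\|^2$ by orthogonality. With (8),
$$\|z-\theta\|^2+\operatorname{pen}(\theta)\le15\mathcal E+5\psi_T(d)+74\sum_g\Psi_g.$$

*Step 4: computation.* Prefix sums give each $v_i(I)$ in constant time, so all the sweeps cost $O(Tp\log(2Tp))$.

For line 2, round the cost $v_i(I)$ of each block other than the first up to the nearest $2^j$ with $j\ge0$. Since prices are at least 1, the rounded objective lies between $W_i$ and $2W_i$. Cutting everywhere has rounded cost at most $T(L+1)$, so only values $2^j\le T(L+1)$ are needed. The rounded minimum is $f(T)$, where $f(0)=0$ and
$$f(t)=\min\Big\{v_i([0,t]),\ \min_j\Big(2^j+\min_{\substack{1\le u\le t\\ v_i([u,t])\le2^j}}\big(f(u-1)+\pi_g(u)\big)\Big)\Big\}.\tag{9}$$
For fixed $j$, the admissible $u$ form an interval ending at $t$, whose left end is nondecreasing in $t$. A monotone queue maintains the inner minimum in amortized constant time. Each column thus costs $O(T\log(2TL))$. ∎

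Call a matrix $r$ **small** if its Haar coefficients $c$ satisfy $\sum_Bc^2\le\kappa\Phi(B)$ for every pattern $B$. The next lemma is a dual form of a Bernstein inequality from nonlinear approximation (DeVore, 1998), adapted to $\Phi$. Its counting step is related to the linear size of well-separated pair decompositions (Callahan and Kosaraju, 1995).

**Lemma 2.** *If $r$ is small, then $|\langle r,h\rangle|\le300\sqrt{\kappa\operatorname{pen}(h)}\,\|h\|$ for every $h$.*

*Proof.* Take $\kappa=1$ by scaling, and assume $h\ne0$. A *run* is a pair $(I,i)$ with $I=[a,b)\cap\mathbb Z$, where $a$ is a jump time of $h^{(i)}$ and $b$ is the next one, or $T+1$ if there is none. With $e_I=|I|^{-1/2}\mathbf 1_I$, we can write $h^{(i)}=\sum_Ih_{I,i}e_I$, and $\sum h_{I,i}^2=\|h\|^2$. Define $j(I)\ge0$ by $\ell_{j(I)}\le|I|<2\ell_{j(I)}$.

*Step 1: reduction to one relative scale.* A Haar vector of depth $j$ satisfies $\|\phi_Q\|_\infty\le2\ell_j^{-1/2}$ and $\|\phi_Q\|_1\le(2\ell_j)^{1/2}$. Consequently,
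$$|\langle e_I,\phi_Q\rangle|\le3\cdot2^{-|q|/2}\qquad\text{if }j=j(I)+q.$$
This inner product vanishes unless $Q$ contains the first or the last point of $I$.

Fix $q\in\mathbb Z$ and a choice of endpoint, first or last. Let $Q(I)$ be the cell of depth $j(I)+q$ containing that endpoint. Discard the runs for which this cell does not exist or carries no Haar vector. We claim that
$$\sum_{(I,i)}c_{Q(I),i}^2\le2(|q|+3)^2\operatorname{pen}(h).\tag{10}$$
The constant basis vector contributes at most $\sqrt{\operatorname{pen}(h)}\,\|h\|$ to $|\langle r,h\rangle|$. Indeed, only the nonzero columns of $h$ matter, and the corresponding pattern is obtained by merging all rows of $J(h)$. Given (10), the lemma follows from Cauchy–Schwarz, because
$$1+6\sqrt2\sum_{q\in\mathbb Z}(|q|+3)2^{-|q|/2}<300.$$

*Step 2: counting anchors.* Put $q_+=\max(q,0)$ and $D=2(|q|+3)$. The *anchor* of $I$ is the cell of depth $j(I)+q_+$ containing the chosen endpoint, identified by its depth and index. We show that, for any $\sigma\subset[T]$,
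$$\text{the intervals }[a,b)\text{ with }a<b\text{ in }\sigma\cup\{T+1\}\text{ have at most }D|\sigma|\text{ anchors.}\tag{11}$$
Let $N_j$ be the number of anchors of depth $j$. For each, choose one interval $[a,b)$ that produces it, so that $\ell_j\le b-a<2^{q_++1}\ell_j$. Mark the real interval $[a,a+\ell_j)$ or $[b-\ell_j,b)$, according to the chosen endpoint. The anchors are distinct cells of length $\ell_j$, so each real point is marked at most twice.

Consecutive points of $\sigma\cup\{T+1\}$ delimit $|\sigma|$ gaps. A gap of length $\gamma$ can be marked only if $\gamma<2^{q_++1}\ell_j$. It is then marked only within distance $\min(\gamma,\ell_j)$ of one fixed end. Hence
$$N_j\le2\sum_{\text{gaps}:\ \gamma<2^{q_++1}\ell_j}\min(1,\gamma/\ell_j).$$
Sum over $j$. For each gap, at most $q_++1$ admissible depths have $\ell_j\le\gamma$, and the other depths contribute at most 2 to the inner sum. This proves (11).

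*Step 3: removing repetitions.* Distinct runs in one column have distinct anchors. Indeed, if they have the same $j(I)$, their chosen endpoints are at least $\ell_{j(I)}$ apart.

If $q\ge0$, the anchor is $Q(I)$, and we put all runs in one class. If $q<0$, we form $2^{|q|}$ classes according to the index of the anchor modulo $2^{|q|}$. Within a class, $Q(I)$ determines the anchor, so the pairs $(Q(I),i)$ are distinct. Applying smallness to each class gives
$$\sum_{(I,i)}c_{Q(I),i}^2\le\sum_{\text{classes }\mathcal C}\psi_T(d_{\mathcal C})+\sum_g\sum_A\psi_{2^g}(n_{A,g}).\tag{12}$$
Here $d_{\mathcal C}$ is the number of anchors in the class, and $n_{A,g}$ is the number of runs in band $g$ with anchor $A$.

Let $d=d(J(h))$. By (11), $\sum d_{\mathcal C}\le Dd$. Applying (2) with slope $\log(T/d)+|q|$, the first sum in (12) is at most
$$Dd\big(\log(T/d)+|q|\big)+d\le D(|q|+1)\psi_T(d).$$

*Step 4: the frequency term.* Fix a band. Write $n=2^g$, $s_t=s_{t,g}(J(h))$ and $\Psi=\Phi_g(J(h))$. For $s_t\ge1$, let $\beta(t)=\lceil\log(en/s_t)\rceil$, and set $\beta(T+1)=0$. The *level* of a run $[a,b)$ in this band is $\max(\beta(a),\beta(b))$. Each jump borders at most two runs, so the levels add up to at most $2\sum_ts_t\beta(t)\le4\Psi$.

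A time $t\le T$ with $\beta(t)\le\beta$ has $s_t\ge ne^{1-\beta}$. There are therefore at most $\Psi e^{\beta-1}/n$ such times. By (11), the runs of level $\beta$ have at most $D\Psi e^{\beta-1}/n$ anchors.

Split each $n_{A,g}$ by level, use subadditivity, and apply (2) with slope $2\beta$ to each nonempty part of level $\beta$. This gives
$$\sum_A\psi_n(n_{A,g})\le8\Psi+\sum_{\beta\ge1}\frac{D\Psi e^{\beta-1}}n\,ne^{-2\beta}\le(8+D)\Psi.$$
Both $D(|q|+1)$ and $8+D$ are at most $2(|q|+3)^2$. This proves (10). ∎

The noise is handled by the usual weighted union bound of model selection. Let $\mathsf P_B$ be the orthogonal projection onto $\{\mu:J(\mu)\subset B\}$, a space of dimension $|B|$.

**Lemma 3.** *Under (3), the variable $Z=\max_B\{\|\mathsf P_B\xi\|^2-14\Phi(B)\}$ satisfies $\mathbb Ee^{Z/4}\le2$.*

*Proof.* Let $G$ be an independent standard Gaussian vector in the range of $\mathsf P_B$. Then
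$$\mathbb Ee^{\|\mathsf P_B\xi\|^2/4}=\mathbb Ee^{\langle\xi,G\rangle/\sqrt2}\le\mathbb Ee^{\|G\|^2/4}=2^{|B|/2}\le e^{\Phi(B)/2}.$$
So $\mathbb Ee^{Z/4}\le\sum_Be^{-3\Phi(B)}$. For $s\ge1$ we have $\binom nse^{-3\psi_n(s)}\le e^{-2\psi_n(s)}\le e^{-s}/(en)$. The sum of $\exp(-3\sum_g\psi_{2^g}(s_{t,g}))$ over the nonempty contents of one row is therefore at most
$$\prod_{g\ge0}\Big(1+\frac{2^{-g}}{e(e-1)}\Big)-1<1.$$
Hence $\sum_Be^{-3\Phi(B)}\le\sum_d\binom Tde^{-3\psi_T(d)}\le\sum_{d\ge0}e^{-2d}<2$. ∎

The last lemma is a standard lower bound for sparse Gaussian means.

**Lemma 4.** *Consider the Gaussian model with $P=(1,\dots,1)$. Let $\mathcal G_1,\dots,\mathcal G_N$ be disjoint families of matrices, of sizes $n_j\ge1$, whose union is orthonormal. Draw $\mu^*=\sum_j\varepsilon_j\sqrt{\log(2n_j)/2}\ u_j$, with independent uniform signs $\varepsilon_j$ and independent uniform $u_j\in\mathcal G_j$. Every estimator has average squared error at least $\frac1{30}\sum_j\log(2n_j)$.*

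*Proof.* By independence, the Bayes risk is additive over the families. Consider one family of size $n$, and put $a^2=\log(2n)/2$. Each of the $2n$ hypotheses has a likelihood ratio, relative to mean zero, with second moment $e^{a^2}$. By Cauchy–Schwarz, any rule identifies the hypothesis with average probability at most $e^{a^2/2}/\sqrt{2n}\le2^{-1/4}$. The hypotheses are at least $\sqrt2a$ apart. The risk is thus at least $(1-2^{-1/4})a^2/2\ge\log(2n)/30$. ∎

***Proof of Theorem 1.***

*Running time.* Lemma 1 with $\mu=X$ gives $\Gamma_0\le225KTp$. Until the loop stops, each step divides $\Gamma_m$ by more than 2. Once $\Gamma_m<K$, we have $\theta^m=0$. If $\theta^m=\theta^{m+1}=0$, then $z^{m+1}=z^{m+2}$ and the loop stops. There are thus $O(\log(2Tp))$ iterations, each of cost $O(Tp\log(2Tp))$.

*Two properties of thresholding.* Let $m$ be the final index, and write $z=z^m$, $z'=z^{m-1}$ and $\theta=\theta^{m-1}$. Let $c$ be the Haar coefficients of $X-\theta$, and let $B$ be the pattern selected by $\operatorname{Thr}$. For every $B'$, optimality and subadditivity give
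$$\sum_{B'\setminus B}c^2\le\kappa\big(\Phi(B\cup B')-\Phi(B)\big)\le\kappa\Phi(B').$$
So $r=X-z$ is small, and its coefficients vanish on $B$. The matrix $r'=X-z'$ is also small, either by the same argument or because it is zero.

Optimality also gives $\kappa\Phi(B')+\sum_{B\setminus B'}c^2\ge\kappa\Phi(B)$ for all $B'\subset B$. Apply Theorem 3 with $f=\kappa\Phi$ and $a=c^2$. Its maximizer $x$ has $x(B)=\kappa\Phi(B)$. Let $u_0$ have Haar coefficients $\operatorname{sign}(c)\sqrt x$ on $B$ and zero elsewhere. Then
$$u_0\text{ is small},\qquad\|u_0\|^2=\kappa\Phi(B)\le\langle u_0,z-\theta\rangle.\tag{13}$$

*Use of the stopping rule.* Fix any matrix $\nu$, and put
$$R=\|z-\nu\|^2+K\operatorname{pen}(\nu),\qquad h=\nu-\theta.$$
The stopping rule and Lemma 1 give
$$\|z'-\theta\|^2+K\operatorname{pen}(\theta)=\Gamma_{m-1}\le2\Gamma_m\le150R.\tag{14}$$
Hence $K\operatorname{pen}(h)\le151R$. By Lemma 2, every small $u$ satisfies
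$$|\langle u,h\rangle|\le\delta\sqrt R\,\|h\|,\qquad\delta=300\sqrt{151\kappa/K}\le\frac1{112\rho}.$$
Now $h=(\nu-z)+(r'-r)+(z'-\theta)$. Taking the inner product with $h$ yields $\|h\|\le(1+2\delta+\sqrt{150})\sqrt R\le14\sqrt R$. Therefore
$$|\langle u,h\rangle|\le\frac R{8\rho}\qquad\text{for every small }u.\tag{15}$$

*Complexity of the output.* By (13) and (15),
$$\kappa\Phi(B)\le\langle u_0,z-\nu\rangle+\langle u_0,h\rangle\le\sqrt{\kappa\Phi(B)R}+R/8.$$
So $\kappa\Phi(B)\le5R/4$. A Haar vector has at most three jump times, so Property 1 gives $\operatorname{pen}(z-\theta)\le3\Phi(B)$. With (14),
$$\kappa\operatorname{pen}(z)\le\frac{150\kappa}KR+\frac{15}4R\le4R.\tag{16}$$

*The oracle inequality.* Work on $\Omega$. Let $w=\operatorname{diag}(\hat P_i/P_i)$, whose diagonal entries lie in $[1,\rho]$, and let $\langle a,b\rangle_w=\langle aw,b\rangle$. Put $\nu^*=\mu^*\operatorname{diag}(\hat P)^{-1/2}$ and $\Delta=\|z-\nu\|_w^2$. Then $R\le\Delta+K\operatorname{pen}(\nu)$ and $z-\nu^*=\xi w^{-1/2}-r$. Expanding squares,
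$$\|z-\nu^*\|_w^2-\|\nu-\nu^*\|_w^2=-\Delta+2\langle\xi,(z-\nu)w^{1/2}\rangle+2\langle rw,\nu-z\rangle.\tag{17}$$

The matrix $rw/\rho$ is small. Its coefficients vanish on $B$, so it is orthogonal to $z-\theta$. By (15), the last term of (17) equals $2\langle rw,h\rangle\le R/4$.

Rescaling columns does not change the jumps. With $Z$ as in Lemma 3, the middle term of (17) is therefore at most
$$\frac\Delta2+2\|\mathsf P_{J(z-\nu)}\xi\|^2\le\frac\Delta2+28\operatorname{pen}(z)+28\operatorname{pen}(\nu)+2Z.$$
This holds for each realization, so $\hat P$ may depend on $\xi$.

By (16) and $\kappa=500$, we have $29\operatorname{pen}(z)\le R/4$. Adding $\operatorname{pen}(z)$ to both sides of (17) gives
$$\|z-\nu^*\|_w^2+\operatorname{pen}(z)-\|\nu-\nu^*\|_w^2\le\frac{R-\Delta}2+28\operatorname{pen}(\nu)+2Z\le K\operatorname{pen}(\nu)+2Z.$$
This holds for all $\nu$ at once. Taking $\nu=\mu\operatorname{diag}(\hat P)^{-1/2}$, we obtain on $\Omega$
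$$\|\hat\mu-\mu^*\|_P^2+\operatorname{pen}(\hat\mu)\le\inf_\mu\big\{\|\mu-\mu^*\|_P^2+K\operatorname{pen}(\mu)\big\}+2Z.$$
Lemma 3 gives $\mathbb P(2Z>6+8x)\le e^{-x}$ by Markov's inequality and $\mathbb E[2Z]\le6$ by Jensen's inequality. ∎

***Proof of Corollary 1.*** We use Maurey's random sparsification (Pisier, 1981). Fix $\mu\in F_\tau$. Put $a_{l,i}=\sqrt{|I_l|}\,|\mu_{I_l,i}|$, $\lambda_i=\sqrt{\log(ei)}$ and $q_{l,i}=\min(1,a_{l,i}/\lambda_i)$. Form $\mu'\in F_\tau$ by replacing each nonzero $\mu_{I_l,i}$ with $\mu_{I_l,i}/q_{l,i}$ with probability $q_{l,i}$, and with zero otherwise.

Then $\mathbb E\mu'=\mu$. The entry $(l,i)$ contributes variance $a_{l,i}^2(1/q_{l,i}-1)\le\lambda_i^2q_{l,i}$. Since $\sum_{l,i}\lambda_i^2q_{l,i}=TH_\tau(\mu)$,
$$\mathbb E\|\mu'-\mu^*\|^2\le\|\mu-\mu^*\|^2+TH_\tau(\mu).$$
Each retained entry creates at most two jumps. A jump at frequency $i\in\Lambda_g$ adds at most $\log(e2^g)\le\lambda_i^2$ to $\Phi_g$. Hence $\mathbb E\operatorname{pen}(\mu')\le\psi_T(d_\tau)+2TH_\tau(\mu)$. It remains to bound the infimum in Theorem 1 by its average over $\mu'$. ∎

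***Proof of Theorem 2.*** The upper bound follows from Theorem 1 and Property 2. For the lower bound, the class $\mathcal M$ is invariant under rescaling of columns, so we may take $P=(1,\dots,1)$. We apply Lemma 4 twice.

*Unknown times.* Let $N=\lfloor d/2\rfloor$, and choose $N$ disjoint groups of $\lfloor T/N\rfloor$ times. Each group gives a family of unit spikes at frequency 1. The resulting means jump at most $d$ times, and only at frequency 1, so they belong to $\mathcal M$. The minimax risk is therefore at least
$$\frac N{30}\log\big(2\lfloor T/N\rfloor\big)\ge\frac d{90}\log\frac{2T}d\ge\frac{\psi_T(d)}{135}.\tag{18}$$

*Unknown frequencies.* Fix the times $t_1<\dots<t_d$. Give each index $l$ with $k_l\ge8$ a *type* $(g,j)$. Here $g\ge1$ is the largest integer with $2\cdot4^g\le k_l$, and $j$ is the least integer $j\ge1$ with $4^{g-j}\le s_l$. Then $j\le g$, $s_l\le32\cdot4^{g-j}$ and $k_l/s_l\le8\cdot4^j$. It follows that
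$$\psi_{k_l}(s_l)\le128\cdot4^{g-j}\log(2^{j+1}).\tag{19}$$

For type $(g,j)$, reserve $4^{g-j}$ groups of $2^j$ frequencies inside $(4^g,2\cdot4^g]$. All groups of all types can be chosen disjoint, since $\sum_{j\ge1}4^g2^{-j}\le4^g$.

List the indices of a given type as $l_1<l_2<\cdots$, and form the time intervals $[t_{l_1},t_{l_2}),[t_{l_3},t_{l_4}),\dots$. If the number of indices is odd, the last interval runs up to $T$ inclusive. There are at least half as many intervals as indices. For each such interval $I$ and each group of that type, take the family of matrices equal to $e_I$ in one column of the group and zero elsewhere.

The union of all these families is orthonormal. Under the prior of Lemma 4, the jump at a time $t_l$ of type $(g,j)$ involves $4^{g-j}\le s_l$ frequencies, all in $[k_l]$. There are no other jumps, so the prior is supported on $\mathcal M$. By (19), the minimax risk is at least $\frac1{7680}\sum_{l:k_l\ge8}\psi_{k_l}(s_l)$.

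The indices with $k_l\le7$ contribute at most $7d\le7\psi_T(d)$ to $\mathcal R$. Together with (18), this proves the lower bound. ∎

***Proof of Proposition 1.*** Fix $i$. The $N=\lfloor T/2\rfloor\ge T/3$ scaled differences are independent normal variables with variance $P_i$. Whatever its mean, each has absolute value below $\sqrt{P_i}/2$ with probability less than $0.4$.

All but at most $N/3$ of them have mean at most $\sqrt{P_i/2}$ in absolute value. Each of these exceeds $3\sqrt{P_i}$ in absolute value with probability less than $0.05$. So the expected fraction of all the differences that exceed $3\sqrt{P_i}$ is also less than $0.4$.

By Hoeffding's inequality, $M_i\in[\sqrt{P_i}/2,\,3\sqrt{P_i}]$ except with probability at most $2e^{-N/50}$. A union bound over $i$ completes the proof. ∎
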